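# Optimal Gold-Task Bounds for Crowdsourcing with Fairness, Diversity and Budget Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

Goel and Faltings collect fair labels from $n$ biased crowdworkers by learning a distribution over them that gives no worker more than a share $\beta$ of the tasks. With $N$ gold tasks of each type per worker, their fairness violation is $O(\sqrt{\ln(n/\eta)/N})$ with probability $1-\eta$. In this work, we determine how much testing their model really requires. We first sharpen their bound and show that the new leading constant is asymptotically optimal. We then propose an adaptive algorithm that uses no more gold answers in total. On every feasible crowd, its violation and accuracy loss are $O(\sqrt{(1+\beta\ln(1/\eta))/N})$, independently of $n$. If the constraints have a feasibility margin $\rho$ and $N$ exceeds a constant times $(1+\beta\ln(1/\eta))/\rho^2$, the violation can be cut to $O(\sqrt{\ln(1/\eta)/(nN)})$, at the price of a factor $1/\rho$ in the loss. Lower bounds show that the whole trade-off is optimal up to absolute constants, provided that the tolerances, margin and failure probability are small, the budget does not bind, and $n\ge12\lceil1/\beta\rceil$.

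## 1 Introduction

A model trained on human labels can inherit the biases of the people who supplied them. For example, crowdworkers who predict recidivism have different false positive rates for black and white defendants [4]. One remedy is to intervene while the data is being collected. Workers differ in their biases, so a suitable mixture of workers can be fair even if no individual is.

We study the formulation of Goel and Faltings [6]. A requester sends each task to a random worker. She chooses the probabilities to maximize accuracy, subject to a tolerance $\alpha$ on error rate differences between two groups, a cap $\beta$ on each probability, and a budget. The workers' error rates are unknown and must be learned from *gold tasks*, whose true labels are known.

The algorithm of [6] gives every worker $N$ gold tasks of each of four types and solves a linear program with the estimated rates. Its main theorem bounds the fairness violation by $O(\sqrt{\ln(n/\eta)/N})$. A second theorem bounds the accuracy loss by $O(n\beta\sqrt{\ln(n/\eta)/N})$, assuming that the true and estimated optima each satisfy the other program's constraints. Both bounds get worse as the crowd grows.

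We keep their model of two groups, binary labels and independent answers. Write $L=\ln(1/\eta)$, where $\eta\le1/2$ is the failure probability. Our contributions are the following.

1. For the original algorithm, we improve the fairness bound to $\sqrt{(\ln(en\beta)+\beta\ln(2/\eta))/N}$. When $\eta$ is fixed, $n\beta\to\infty$ and $N/\ln(n\beta)\to\infty$, no algorithm using the same data has a smaller worst-case leading constant.

2. We propose an algorithm that distributes the same number of gold answers adaptively. Assuming only feasibility, its violation and loss are $O(\sqrt{(1+\beta L)/N})$. If the crowd has margin $\rho\in(0,1]$ (Definition 3) and $N$ exceeds a constant times $(1+\beta L)/\rho^2$, it can instead achieve violation $O(\sqrt{L/(nN)})$, with the loss bound multiplied by $1/\rho$. The violation then *decreases* as the crowd grows, even for exact parity ($\alpha=0$).

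3. We show that violation $\delta$ and loss $\varepsilon$, on crowds with margin $\rho$, cost
$$\Theta\left(\frac{1+\beta L}{\min\{\varepsilon,\ \delta+\rho\varepsilon\}^2}+\frac{L}{n(\alpha+\delta)^2}\right)$$
gold answers per worker on average. We also find the optimal rate when every worker's load is limited separately. The upper bounds hold for all fees. The lower bounds assume a non-binding budget, $n\ge12\lceil1/\beta\rceil$, and $\alpha,\delta,\varepsilon,\rho,\eta$ below absolute constants.

## 2 Related Work

**Fair Crowdsourcing:** The model and the linear program are due to [6], and the fairness criterion is equalized odds [7]. No lower bounds are given in [6]. Singer et al. [13] enforce demographic parity while aggregating labels, which is a later stage than the choice of workers studied here.

**Selecting Accurate Workers:** Median elimination [5] showed that adaptivity removes a factor $\ln n$ from the cost of finding one near-best bandit arm, and [10] proved the matching lower bound. Zhou, Chen and Li [16] showed that selecting $K\le n/2$ workers with average accuracy within $\varepsilon$ of the best takes $\Theta(n\varepsilon^{-2}(1+L/K))$ answers. These methods rank workers by a single score. With unknown fairness constraints, the value of a worker depends on which other workers can offset her bias. Our results show that the rate of [16], with $K=1/\beta$, is nevertheless attainable.

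Our search step adapts the explore-first greedy idea of Li, Fan and Hong [9]. They select one alternative without constraints, and analyze the procedure through the entire path of each running mean. We extend this idea to capped mixtures and linear programs, with a non-asymptotic bound.

**Learning under Unknown Constraints:** The closest general guarantee we know is that of Agrawal and Devanur [1]. They repeatedly solve an optimistic program and evaluate the average play, a structure that we also use. For $n$ uncapped arms and $nN$ vector observations of fixed dimension, their loss and violation are $O(\sqrt{\ln(nN/\eta)/N})$. For the task of returning one policy, we remove the factor $\ln(nN)$, even when $\beta=1$, and we multiply the confidence term by $\beta$.

Tang et al. [14] give instance-dependent bounds for identifying the support of an optimal mixture. Das, Azize and Basu [2] give instance-dependent bounds for finding a feasible near-optimal mixture, which are asymptotic as $\eta\to0$ and assume strict feasibility. Vaswani, Yang and Szepesvári [15] establish the price $1/(\rho\varepsilon)^2$ of zero violation in constrained MDPs with Slater constant $\rho$, up to logarithms. Mixing with a strictly feasible policy is a standard device in this literature. Exact parity admits no such policy, so we use a regularity condition of Robinson's type [11]. Our bounds are worst-case, non-asymptotic and tight up to constants.

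## 3 Model

There are $n$ workers, and worker $i$ has a known fee $c_i$. A task has a sensitive attribute $z\in\{0,1\}$ and a true label $y\in\{0,1\}$. The pair $(z,y)$ is its *type*, and has a known prior probability $\pi_{zy}$. Worker $i$ answers a task of this type correctly with unknown probability $v_i^{zy}$, written $\mathcal A_{iz}[y,y]$ in [6]. Given the types, all answers are independent [3]. We call the collection $(v_i^{zy})$ the *crowd*.

**Definition 1 (Admissible Policy).** Given $\beta\in(0,1]$ and a budget $C$, a probability vector $S$ on $[n]$ is admissible if $\max_iS[i]\le\beta$ and $\sum_iS[i]c_i\le C$.

The set $\mathcal P$ of admissible policies is known and convex. We assume it is nonempty, so $n\beta\ge1$. The *profile* of a policy is $v(S)=\sum_iS[i]v_i\in\mathbb R^4$. Its accuracy and its two gaps are
$$a(S)=\sum_{z,y}\pi_{zy}v^{zy}(S),\qquad g_y(S)=v^{1y}(S)-v^{0y}(S).$$
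Thus $g_0$ is the difference in false positive rates and $g_1$ is the difference in false negative rates. We write $g=(g_0,g_1)$, use $\|\cdot\|$ for the maximum norm, and set $x_+=\max\{x,0\}$. The benchmark is
$$\mathrm{OPT}=\max\{a(S):S\in\mathcal P,\ \|g(S)\|\le\alpha\}.\tag{1}$$
A crowd is *feasible* if (1) has a solution.

**Definition 2 (Good Policy).** A policy $S\in\mathcal P$ is $(\varepsilon,\delta)$-good if $a(S)\ge\mathrm{OPT}-\varepsilon$ and $\|g(S)\|\le\alpha+\delta$.

The diversity and budget constraints are never relaxed. The case $\delta=0$ is allowed.

**Definition 3 (Margin).** A crowd has margin $\rho\ge0$ if, for every $u\in[-\rho,\rho]^2$, some $S\in\mathcal P$ satisfies $\|g(S)-u\|\le\alpha$.

Margin $0$ is just feasibility. An admissible policy with $\|g(S)\|\le\alpha-\rho$ gives margin $\rho$. The margin can also be positive when $\alpha=0$, if the crowd offers biases in all directions.

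**Definition 4 (Testing Limits).** An algorithm requests gold answers, choosing workers and types adaptively and possibly at random, and returns a policy in $\mathcal P$. It has *per-worker limit* $N$ if it never asks any worker for more than $N$ answers of one type. It has *pooled limit* $N$ if it never asks for more than $4nN$ answers in total.

The algorithm of [6] satisfies both limits. The pooled limit is appropriate when the expense lies in paying for answers. The per-worker limit is appropriate when only $N$ distinct gold tasks of each type exist. We treat the two together using these parameters:

| Limit | Selection cost $D$ | Audit width $w$ | Search rounds $R$ |
|---|---|---|---|
| Per-worker | $\ln(en\beta)$ | $1/\beta$ | $1$ |
| Pooled | $1$ | $n$ | $\lceil n\beta\rceil$ |

## 4 Finding a Near-Optimal Crowdsourcing Policy

The *plug-in* algorithm of [6] solves (1) with empirical accuracies in place of the true ones. This favors workers whose test results happen to look good. Our algorithm first retests the workers it favors. It then measures the remaining unfairness on fresh answers and corrects it.

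The inputs are the limit $N\ge20$, the failure probability $\eta$, and the permitted violation $\delta\ge0$. The margin is not an input. Put
$$m=\lfloor N/20\rfloor,\qquad \ell=\ln\frac{60}{\eta},\qquad r=\sqrt{\frac{2D+\beta\ell}{m}},\qquad p=\sqrt{\frac{\ell}{wm}}.\tag{2}$$
Since $w\ge1/\beta$, we have $p\le r$. Whenever a program below is infeasible, the algorithm uses an arbitrary admissible policy as the outcome of that step.

### 4.1 Searching for Five Policies

We search for one accurate policy $S^{\mathrm{acc}}$ and four correcting policies $S^\sigma$, indexed by $\sigma=(\sigma_0,\sigma_1)\in\{-1,1\}^2$. With hats denoting empirical estimates, the corresponding linear programs are
$$\max\{\hat a(S):S\in\mathcal P,\ \|\hat g(S)\|\le\alpha+2r\},\tag{3}$$
$$\max_{S\in\mathcal P}\ \min_{y}\ \sigma_y\hat g_y(S).\tag{4}$$

Each of the five searches uses its own answers. A *batch* consists of $m$ answers of each type from one worker. Start with loads $U_0[i]=0$. In round $t=1,\dots,R$:

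1. Test each worker $i$ until she has completed $s_t[i]=1+\lfloor U_{t-1}[i]\rfloor$ batches in this search.
2. Solve the program using all these batches, and call its solution $S_t$.
3. Set $U_t[i]=U_{t-1}[i]+S_t[i]/\beta$.

The search returns $\bar S=\frac1R\sum_tS_t$, which is admissible.

### 4.2 Auditing and Mixing

For each of the five returned policies $S$, we ask worker $i$ for $\lceil wmS[i]\rceil$ fresh answers of each type. Let $\tilde g(S)$ be the $S$-weighted average of the workers' empirical gaps on these answers. We then choose a probability vector $\omega$ on the five policies by solving
$$\max\ \omega_{\mathrm{acc}}\quad\text{subject to}\quad\Big\|\omega_{\mathrm{acc}}\tilde g(S^{\mathrm{acc}})+\sum_\sigma\omega_\sigma\tilde g(S^\sigma)\Big\|\le\alpha+\delta-p.\tag{5}$$
The output is $\hat S=\omega_{\mathrm{acc}}S^{\mathrm{acc}}+\sum_\sigma\omega_\sigma S^\sigma$. In total, the algorithm solves $5R+1$ linear programs.

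## 5 Theoretical Analysis

We answer three questions.

1. How unfair can the plug-in policy be?
2. What do retesting and auditing gain?
3. Can any algorithm manage with fewer gold answers?

All constants hidden in $O$, $\Omega$ and $\Theta$ are absolute.

**Theorem 1.** *(a) Let every worker answer $N$ gold tasks of each type, and fix $y\in\{0,1\}$. With probability at least $1-\eta$, every $S\in\mathcal P$ satisfies*
$$|\hat g_y(S)-g_y(S)|\le\delta_1:=\sqrt{\frac{\ln(en\beta)+\beta\ln(2/\eta)}{N}}.$$
*In particular, any solution of the plug-in program then has $|g_y|\le\alpha+\delta_1$.*

*(b) Let $\alpha=0$ and $c_i\le C$ for all $i$. Fix $\theta\in(0,1)$, and let $n\beta\to\infty$ and $N/\ln(n\beta)\to\infty$. For any algorithms with per-worker limit $N$, there are feasible crowds on which the output has $|g_0|>\theta\sqrt{\ln(n\beta)/N}$ with probability tending to $1$.*

The bound in Theorem 1 of [6] is $\sqrt{2\ln\big(2/(1-(1-\eta)^{1/(2n)})\big)/N}$. For $\eta\le1/2$ this is at least $\sqrt{2\ln(2n/\eta)/N}$, which exceeds $\delta_1$. Part (a) uses a standard concentration argument, and part (b) shows that its leading constant is the right one. Indeed, by Hoeffding's inequality, widening the plug-in tolerance by $\sqrt{\beta\ln(4/\eta)/N}$ keeps the true optimum feasible with probability at least $1-\eta$. For fixed $\eta$, the best worst-case violation in the regime of (b) is therefore $(1+o(1))\sqrt{\ln(n\beta)/N}$.

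**Theorem 2.** *The algorithm of Section 4 respects the chosen limit $N$. Suppose that $\alpha+\delta\ge p$ and that the crowd has margin $\rho\ge(10r-\delta)_+$. Then, with probability at least $1-\eta$,*
$$\|g(\hat S)\|\le\alpha+\delta\qquad\text{and}\qquad a(\hat S)\ge\mathrm{OPT}-4r-\frac{(10r-\delta)_+}{\rho},$$
*where $0/0=0$.*

Under the pooled limit, three choices of $\delta$ are of particular interest.

- With $\delta=10r$, only feasibility is needed. Violation and loss are both $O(\sqrt{(1+\beta L)/N})$. This removes the factors $\ln n$ and $n\beta$ from the bounds of [6], as well as the mutual feasibility assumption.
- With $\delta=p$ and margin $\rho\in[10r,1]$, the violation is $O(\sqrt{L/(nN)})$ and the loss is at most $14r/\rho$.
- With the same margin and $\alpha\ge p$, we can take $\delta=0$. The fairness constraint then holds exactly, with the same bound on the loss.

**Theorem 3.** *Let $\varepsilon\in(0,1]$, $\eta\in(0,1/2]$ and $\alpha,\delta,\rho\ge0$. Suppose that $\mu:=\min\{\varepsilon,\delta+\rho\varepsilon\}$ and $\alpha+\delta$ are positive. Let $N^*$ be the least limit under which some algorithm returns an $(\varepsilon,\delta)$-good policy with probability at least $1-\eta$ on every crowd with margin $\rho$. Define*
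$$B=\begin{cases}\dfrac{\ln(en\beta)+\beta L}{\mu^2}+\dfrac{\beta L}{(\alpha+\delta)^2}&\text{for the per-worker limit,}\\[3mm]\dfrac{1+\beta L}{\mu^2}+\dfrac{L}{n(\alpha+\delta)^2}&\text{for the pooled limit.}\end{cases}$$

*(a) For all priors, fees and budgets, $N^*=O(B)$.*

*(b) If $c_i\le C$ for all $i$, $n\ge12\lceil1/\beta\rceil$, $\alpha,\delta,\varepsilon\le1/100$ and $\rho,\eta\le1/10$, then $N^*=\Theta(B)$ for every prior.*

The first term of $B$ is the cost of finding suitable workers. The second is the cost of balancing their biases precisely. Pooling removes the logarithm of $n\beta$ from the first term and divides the second by $n\beta$.

Appendix A proves the upper bounds and Appendix B proves the lower bounds.

## 6 Numerical Comparison

We evaluate the plug-in bounds at the crowd size used in [6], $n=400$, with $\eta=0.05$. The entries are values of the formulas; we ran no experiments.

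| Bound | Violation at $N=20$ | $N$ sufficient for violation $0.1$ |
|---|---|---|
| Theorem 1 of [6] | 1.02 (vacuous) | 2070 |
| Our Theorem 1, $\beta=0.01$ | 0.35 | 243 |
| Our Theorem 1, $\beta=0.005$ | 0.29 | 172 |

The constants in Theorem 2 are not optimized, and that theorem gives no useful guarantee at $N=20$.

## 7 Conclusions and Future Work

Under the conditions of Theorem 3, we determined up to constants the number of gold answers needed for fair and diverse crowdsourcing. The diversity cap makes high confidence cheaper, and adaptive testing removes the penalty for a large crowd. Given a margin, fairness can be enforced at the precision of the whole pool of answers.

Several questions remain. With many groups, our correction step would need exponentially many policies, so another method is required. We have not determined how much a binding budget can lower the cost of testing. Correlated answers and the fairness of aggregated labels are also outside our analysis.

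## A Proofs of the Upper Bounds

We say that $\xi$ has *variance proxy* $\nu$ if $\mathbb Ee^{\lambda\xi}\le e^{\lambda^2\nu/2}$ for all real $\lambda$. This implies $\Pr(|\xi|>t)\le2e^{-t^2/(2\nu)}$. By Hoeffding's lemma, the error of a mean of $j$ independent Bernoulli variables has variance proxy $1/(4j)$.

### A.1 The Plug-in Policy

**Lemma 1.** *Let $\xi_1,\dots,\xi_n$ be independent with variance proxy $\nu$, and let $b>0$. With probability at least $1-e^{-b}$, every $S\in\mathcal P$ satisfies*
$$\sum_iS[i]\xi_i\le\sqrt{2\nu(\ln(en\beta)+\beta b)}.$$

*Proof.* For $\lambda>0$, put $\tau=\lambda\nu/2+\ln(n\beta)/\lambda$. As in the formula for conditional value-at-risk [12], every $S\in\mathcal P$ satisfies
$$\sum_iS[i]\xi_i\le\tau+\beta\sum_i(\xi_i-\tau)_+.$$
Moreover, $\mathbb Ee^{\lambda(\xi_i-\tau)_+}\le1+\mathbb Ee^{\lambda(\xi_i-\tau)}\le1+1/(n\beta)$. The product over $i$ is at most $e^{1/\beta}$. By Markov's inequality, $\lambda\sum_i(\xi_i-\tau)_+\le1/\beta+b$ with probability at least $1-e^{-b}$. The displayed bound is then at most $\lambda\nu/2+(\ln(en\beta)+\beta b)/\lambda$. Choose $\lambda$ to minimize this deterministic expression. ∎

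*Proof of Theorem 1(a).* The error in a worker's estimated gap has variance proxy $1/(2N)$. Apply Lemma 1 to these errors and to their negatives, with $b=\ln(2/\eta)$. ∎

### A.2 The Search

Write $f_\sigma=\min_y\sigma_yg_y$.

**Lemma 2.** *A search uses one batch per worker under the per-worker limit, and at most $2n$ batches under the pooled limit. On a feasible crowd, each search meets its guarantee below with probability at least $1-8e^{-\ell}$:*

- *for (3), $a(S^{\mathrm{acc}})\ge\mathrm{OPT}-4r$ and $\|g(S^{\mathrm{acc}})\|\le\alpha+8r$;*
- *for (4), $f_\sigma(S^\sigma)\ge\max_{\mathcal P}f_\sigma-8r$.*

*Proof.* If $R=1$, each worker completes one batch. In general, the number of batches is $\sum_is_R[i]\le n+(R-1)/\beta\le2n$.

Fix a true optimizer $S^*$, namely a solution of (1) or a maximizer of $f_\sigma$, according to the search. Let $\hat v_t$ denote the estimated profiles in round $t$, and put $\bar v=\frac1R\sum_t\hat v_t(S_t)$. We claim that, with probability at least $1-8e^{-\ell}$,
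$$\|\hat v_t(S^*)-v(S^*)\|\le r\ \text{ for all }t,\qquad\|\bar v-v(\bar S)\|\le3r.\tag{6}$$

We first show that (6) suffices. As functions of the profile, $a$ is linear and 1-Lipschitz, $g_y$ is linear and 2-Lipschitz, and $f_\sigma$ is concave and 2-Lipschitz.

For (3), the first part of (6) makes $S^*$ feasible in every round. Each $\hat v_t(S_t)$ therefore has accuracy at least $\mathrm{OPT}-r$ and gaps of size at most $\alpha+2r$. The same holds for their average $\bar v$. For (4), each $\hat v_t(S_t)$ has value at least $f_\sigma(S^*)-2r$, and so does $\bar v$ by concavity. In both cases the second part of (6) gives the guarantee.

*Proof of (6) for the per-worker limit.* Here $R=1$. Apply Lemma 1 with $\nu=1/(4m)$ and $b=\ell$ to the four types and both signs. This gives $\|\hat v_1(S)-v(S)\|\le r$ for all $S\in\mathcal P$.

*Proof of (6) for the pooled limit.* Fix a type. It suffices to prove the corresponding coordinate of (6) with probability at least $1-2e^{-\ell}$.

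Draw an infinite sequence of answers for every worker in advance. Let $\xi_{i,s}$ be the error of worker $i$'s empirical accuracy after $s$ batches, and define
$$Z_i=\sup_{s\ge1}\big(2ms\,\xi_{i,s}^2-s\ln3\big)_+.$$
The $Z_i$ are independent and do not depend on the algorithm's choices. By definition,
$$\xi_{i,s}^2\le\frac{\ln3+Z_i/s}{2m}\qquad\text{for all }i,s.\tag{7}$$
For $x\ge0$, Hoeffding's inequality gives $\Pr(Z_i>x)\le\sum_{s\ge1}2\cdot3^{-s}e^{-x}=e^{-x}$. Hence $\mathbb Ee^{Z_i/2}\le2$.

Let $Q$ be a fixed probability vector with entries at most $\beta$. Jensen's inequality gives
$$\mathbb E\exp\Big(\frac1{2\beta}\sum_iQ[i]Z_i\Big)\le\prod_i2^{Q[i]/\beta}=2^{1/\beta}.$$
Thus $\sum_iQ[i]Z_i\le h:=\ln4+2\beta\ell$ with probability at least $1-e^{-\ell}$. We apply this to $S^*$ and to the uniform vector, whose entries are $1/n\le\beta$. With probability at least $1-2e^{-\ell}$,
$$\sum_iS^*[i]Z_i\le h\qquad\text{and}\qquad\sum_iZ_i\le nh.\tag{8}$$

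The rest of the argument is deterministic. Note that $(\ln3+h)/(2m)\le r^2$, because $\ln12<4$. By Jensen's inequality, (7) and (8),
$$\Big(\sum_iS^*[i]\,\xi_{i,s_t[i]}\Big)^2\le\sum_iS^*[i]\,\xi_{i,s_t[i]}^2\le\frac{\ln3+h}{2m}\le r^2.$$
This is the first part of (6).

For the second part, the diversity cap gives $U_t[i]\le U_{t-1}[i]+1\le s_t[i]+1\le2s_t[i]$. Therefore
$$\sum_t\frac{S_t[i]}{\sqrt{s_t[i]}}=\beta\sum_t\frac{U_t[i]-U_{t-1}[i]}{\sqrt{s_t[i]}}\le\beta\int_0^{U_R[i]}\sqrt{2/u}\,du=\beta\sqrt{8U_R[i]}.$$
We have $\sum_iU_R[i]=R/\beta$ and $R\ge n\beta$. By Cauchy–Schwarz and (8),
$$\frac1R\sum_{t,i}S_t[i]\sqrt{\frac{Z_i}{s_t[i]}}\le\frac\beta R\sum_i\sqrt{8Z_iU_R[i]}\le\frac\beta R\sqrt{8nh\cdot\frac R\beta}\le\sqrt{8h}.$$
Combining this with (7) and using Cauchy–Schwarz once more,
$$\frac1R\sum_{t,i}S_t[i]\,|\xi_{i,s_t[i]}|\le\frac{\sqrt{\ln3}+\sqrt{8h}}{\sqrt{2m}}\le3\sqrt{\frac{\ln3+h}{2m}}\le3r.$$
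The left side bounds the absolute value of the chosen coordinate of $\bar v-v(\bar S)$. ∎

### A.3 The Correction

**Lemma 3.** *Let $K\subset\mathbb R^2$ be nonempty, compact and convex, and let $\alpha',\rho'\ge0$. The following are equivalent.*

1. *$[-\rho',\rho']^2\subseteq K+[-\alpha',\alpha']^2$.*
2. *For each $\sigma\in\{-1,1\}^2$, some $x\in K$ has $\min_y\sigma_yx_y\ge\rho'-\alpha'$.*

*Proof.* Applying 1 to the point $\rho'\sigma$ gives 2. Conversely, suppose that $u\in[-\rho',\rho']^2$ lies outside $K+[-\alpha',\alpha']^2$. By separation, some vector $\lambda$ satisfies
$$\lambda\cdot u>\max_{x\in K}\lambda\cdot x+\alpha'\|\lambda\|_1.$$
Take $\sigma$ to be the signs of $\lambda$. By 2, the right side is at least $\rho'\|\lambda\|_1\ge\lambda\cdot u$, a contradiction. ∎

In particular, a crowd has margin $\rho$ exactly when $\max_{\mathcal P}f_\sigma\ge\rho-\alpha$ for all $\sigma$.

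*Proof of Theorem 2.* Under the per-worker limit, each of the five searches and five audits asks a worker for at most $m$ answers per type. Under the pooled limit, each asks for at most $2nm$ answers per type in total. Since $20m\le N$, both limits are respected.

Condition on the five policies. For each of them, $\tilde g_y(S)-g_y(S)$ has variance proxy
$$\sum_{i:S[i]>0}\frac{S[i]^2}{2\lceil wmS[i]\rceil}\le\frac1{2wm}.$$
All ten audited gaps are therefore within $p$ of the truth, except with probability $20e^{-\ell}$. Together with Lemma 2, the total failure probability is at most $60e^{-\ell}=\eta$. Assume from now on that no failure occurs.

Put $\alpha'=\alpha+\delta-p\ge0$ and $x=(10r-\delta)_+\le\rho$. Since $p\le r$, we have $8r+2p-\delta\le x$. Consequently,
$$\|\tilde g(S^{\mathrm{acc}})\|\le\alpha+8r+p\le\alpha'+x,$$
$$\min_y\sigma_y\tilde g_y(S^\sigma)\ge\rho-\alpha-8r-p\ge(\rho-x)-\alpha'.$$

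We show that (5) has a feasible point with $\omega_{\mathrm{acc}}=1-x/\rho$. This is immediate if $x=0$. Otherwise, write $\tilde g(S^{\mathrm{acc}})=b+d$ with $\|b\|\le\alpha'$ and $\|d\|\le x$. The vector $u=-(\rho-x)d/x$ has norm at most $\rho-x$. By Lemma 3, some convex combination of the four vectors $\tilde g(S^\sigma)$ equals $u+b'$ with $\|b'\|\le\alpha'$. Now
$$\Big(1-\frac x\rho\Big)(b+d)+\frac x\rho(u+b')=\Big(1-\frac x\rho\Big)b+\frac x\rho b',$$
which has norm at most $\alpha'$, as required.

The solution of (5) thus has $\omega_{\mathrm{acc}}\ge1-x/\rho$. Accuracies lie in $[0,1]$, so
$$a(\hat S)\ge a(S^{\mathrm{acc}})-x/\rho\ge\mathrm{OPT}-4r-x/\rho.$$
The audit error of every mixture of the five policies is at most $p$. Hence $\|g(\hat S)\|\le\alpha'+p=\alpha+\delta$. ∎

*Proof of Theorem 3(a).* Under either limit, $B=(D+\beta L)/\mu^2+L/(w(\alpha+\delta)^2)\ge1$. Also $\ell=O(L)$. By (2), some $N=O(B)$ ensures $r\le\mu/20$ and $p\le\alpha+\delta$. Then $(10r-\delta)_+\le\rho\varepsilon/2\le\rho$. Theorem 2 applies and gives loss at most $\varepsilon/5+\varepsilon/2<\varepsilon$. ∎

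## B Proofs of the Lower Bounds

Throughout, the budget does not bind. Put $k=\lceil1/\beta\rceil$, so that $k\beta\le2$ and the uniform policy on any $k$ workers is admissible. Write $S(H)=\sum_{i\in H}S[i]$. We use three standard facts.

- **(F1)** Two Bernoulli laws with parameters in $[1/4,3/4]$ at distance at most $\Delta$ have $\mathrm{KL}\le\chi^2\le6\Delta^2$. By the chain rule, the KL divergence between an algorithm's transcripts on two crowds is the expected sum, under the first crowd, of the divergences of the requested answers.
- **(F2)** For any event $E$, $\mathrm{KL}(P\|Q)\ge P(E)\ln(1/Q(E))-\ln2$.
- **(F3)** A binomial variable with integer mean $k$ is at least $k$ with probability at least $1/2$ [8].

### B.1 Finding Hidden Workers

The next lemma is a version for capped mixtures of the selection lower bounds in [10, 16].

**Lemma 4.** *Let $n\ge12k$ and $\eta\le1/10$. Fix $4k$ workers, and call the other $n'=n-4k$ workers candidates. Candidates in an unknown set $H$ share one profile, and the remaining candidates share another. Both profiles lie in $[1/4,3/4]^4$, at distance at most $\Delta$. Suppose that, whenever $|H|\ge k$, an algorithm with limit $N$ returns $S$ with $S(H)\ge1/2$ with probability at least $1-\eta$. Then $N=\Omega((D+\beta L)/\Delta^2)$.*

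*Proof.* Put $\kappa=6\Delta^2$ and $q=k/n'$. Then $n'\ge2n/3$ and $q\le\min\{1/8,\,3/(n\beta)\}$. Let $T_i$ count the answers requested from worker $i$. Under either limit, $\sum_iT_i\le4nN\le6n'N$. All sums below range over candidates.

*Step 1: $\kappa N=\Omega(1)$.* Place each candidate in $H$ independently with probability $q$. Let $\mathbb E_i^+$ and $\mathbb E_i^-$ denote expectation given $i\in H$ and $i\notin H$, respectively. By (F3),
$$q\sum_i\mathbb E_i^+S[i]=\mathbb E\,S(H)\ge\frac12\cdot\frac9{10}\cdot\frac12=\frac9{40}.\tag{9}$$
For nonnegative $X$ we have $\mathbb E_i^-X\le\mathbb EX/(1-q)$. Hence
$$\sum_i\mathbb E_i^-S[i]\le\frac87,\qquad\sum_i\mathbb E_i^-T_i\le\frac{48}7n'N.\tag{10}$$
Apply (F1) conditionally on the status of the other candidates. Since $0\le S[i]\le\beta$, Pinsker's inequality gives
$$\mathbb E_i^+S[i]\le\mathbb E_i^-S[i]+\beta\sqrt{\kappa\,\mathbb E_i^-T_i/2}.$$
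Summing and using (9), (10) and Cauchy–Schwarz,
$$\frac9{40}\le\frac17+q\beta n'\sqrt{24\kappa N/7}\le\frac17+2\sqrt{24\kappa N/7}.$$
Thus $\kappa N=\Omega(1)$.

*Step 2: $\kappa N=\Omega(\ln(en\beta))$ under the per-worker limit.* We may reveal all $4N$ answers of every worker to the algorithm. Let $W_i$ be the likelihood ratio of worker $i$'s answers for $i\in H$ against $i\notin H$. By (F1), $\mathbb E_i^-W_i^2\le(1+\kappa)^{4N}$. Using $S[i]^2\le\beta S[i]$,
$$\mathbb E_i^+S[i]=\mathbb E_i^-\big[W_iS[i]\big]\le e^{2\kappa N}\sqrt{\beta\,\mathbb E_i^-S[i]}.$$
Summing as before gives
$$\frac9{40}\le qe^{2\kappa N}\sqrt{8n'\beta/7}\le e^{2\kappa N}\sqrt{16q/7}.$$
So $4\kappa N\ge\ln(n\beta)-O(1)$. Step 1 absorbs the additive constant.

*Step 3: $\kappa N=\Omega(\beta L)$.* Now let $H$ be a uniformly random set of $k$ candidates. Let $Q$ be the joint law of $H$ and the transcript on the corresponding crowd. Let $P$ be their joint law when the algorithm instead runs on the crowd whose hidden set is empty.

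Under $P$, the transcript is independent of $H$. Thus $\mathbb E_PS(H)\le q\le1/8$, and (F1) gives $\mathrm{KL}(P\|Q)\le\kappa q\cdot6n'N\le12\kappa N/\beta$. The event $S(H)<1/2$ has probability at least $3/4$ under $P$ and at most $\eta$ under $Q$. By (F2) and $L\ge\ln10$,
$$12\kappa N/\beta\ge\tfrac34L-\ln2\ge\tfrac25L.$$
The three steps together prove the lemma. ∎

### B.2 Proof of Theorem 3(b)

Let $t_y=\pi_{1y}/(\pi_{0y}+\pi_{1y})$, with $t_y=0$ if the denominator vanishes. We write $(a;g_0,g_1)$ for a worker with
$$v^{zy}=a+(z-t_y)g_y.$$
She has accuracy $a$ and gaps $g_0,g_1$, and $|v^{zy}-a|\le|g_y|$. It suffices to prove the two terms of $B$ separately.

**The first term.** Put $\Delta=16\mu\le0.16$. For each $\sigma$, include $k$ *helpers* of the form $(\frac14;\ \alpha+\sigma_0\rho,\ \sigma_1\rho)$. By Lemma 3, they give the crowd margin $\rho$.

The other workers are candidates. Those in $H$ are $(\frac12;\alpha,0)$. Those outside $H$ are
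$$(\tfrac12-\Delta;\ \alpha,\ 0)\quad\text{if }\mu=\varepsilon,\qquad\qquad(\tfrac12;\ \alpha+\Delta,\ 0)\quad\text{otherwise.}$$
These profiles meet the conditions of Lemma 4. If $|H|\ge k$, then $\mathrm{OPT}=1/2$.

Suppose that $|H|\ge k$, and that an $(\varepsilon,\delta)$-good policy puts mass $b_0$ on helpers and $b_1$ on candidates outside $H$. Its accuracy forces $b_0\le4\varepsilon\le0.04$. If $\mu=\varepsilon$, accuracy also forces $\Delta b_1\le\varepsilon$, so $b_1\le1/16$. Otherwise, fairness gives
$$\alpha+\Delta b_1-\rho b_0\le g_0(S)\le\alpha+\delta.$$
Then $\Delta b_1\le\delta+4\rho\varepsilon\le4\mu$, so $b_1\le1/4$. In both cases $S(H)\ge1/2$. Lemma 4 yields $N=\Omega((D+\beta L)/\mu^2)$.

**The second term.** Now put $\Delta=2(\alpha+\delta)\le0.04$, and define two crowds indexed by $\pm$. For each $\sigma$, they contain $k$ *core* workers of the form
$$(\tfrac12;\ \sigma_0/5\pm\Delta,\ \sigma_1/5).$$
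All other workers are $(\frac14;0,0)$. Since $1/5-\Delta\ge\rho$, Lemma 3 shows that the core workers alone give margin $\rho$. In particular, $\mathrm{OPT}=1/2$ in both crowds.

A policy that is good for either crowd puts mass at least $0.96$ on the core. Its values of $g_0$ in the two crowds then differ by at least $0.96\cdot2\Delta>2(\alpha+\delta)$. Hence no policy is good for both.

The core supplies at most $4nN$ answers under the pooled limit, and at most $16kN$ under the per-worker limit. Either count is at most $32wN$. Core profiles lie in $[1/4,3/4]^4$ and change by at most $2\Delta$ between the crowds. Apply (F1) and (F2) to the event that the output is good for the first crowd:
$$24\Delta^2\cdot32wN\ge(1-\eta)L-\ln2\ge L/2.$$
Thus $N=\Omega(L/(w(\alpha+\delta)^2))$. ∎

### B.3 Proof of Theorem 1(b)

Fix $\theta'\in(\theta,1)$ and put $\Delta=\theta'\sqrt{\ln(n\beta)/N}$, which tends to $0$. Place each of the $n$ workers in $H$ independently with probability $q=k/n\le2/(n\beta)$. All accuracies equal $1/2$, except that workers outside $H$ have $v^{00}=(1-\Delta)/2$ and $v^{10}=(1+\Delta)/2$. Then $g_0(S)=\Delta(1-S(H))$, and the crowd is feasible whenever $|H|\ge k$.

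Reveal all answers, and define $W_i$ and $\mathbb E_i^\pm$ as in Lemma 4. Given $i\in H$, the variable $\ln W_i$ is a sum of $2N$ independent terms, each equal to $-\ln(1+\Delta)$ or $-\ln(1-\Delta)$ with equal probability. Its mean is
$$-N\ln(1-\Delta^2)=(\theta'^2+o(1))\ln(n\beta),$$
and its variance is $O(N\Delta^2)=O(\ln(n\beta))$. Since $\theta'^2<\theta'$, Chebyshev's inequality gives
$$\zeta:=\Pr\big(W_i>(n\beta)^{\theta'}\mid i\in H\big)\to0.$$
Splitting on this event, $\mathbb E_i^+S[i]\le\beta\zeta+(n\beta)^{\theta'}\mathbb E_i^-S[i]$. Since $\sum_i\mathbb E_i^-S[i]\le1/(1-q)$,
$$\mathbb E\,S(H)\le k\beta\zeta+(n\beta)^{\theta'}\frac q{1-q}\to0.$$

By (F3), we can choose fixed sets $H$ with $|H|\ge k$ for which the expectation of $S(H)$ also tends to $0$. On these feasible crowds, Markov's inequality gives $S(H)<1-\theta/\theta'$ with probability tending to $1$. On that event, $g_0(S)>\theta\sqrt{\ln(n\beta)/N}$. ∎
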